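# The price of transmitting early within gradient coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient coding with partial stragglers, the parameter server (PS) waits until every data chunk has been processed $\ell$ times and then sends a single encode-and-transmit signal. The workers can then compress their uploads by a factor of $\ell$, but none of them can upload before the signal. We ask how much compression survives when the workers transmit in $b$ successive waves, each unaware of the progress of later waves. For all $\ell$ and $b$, we determine exactly the best factor that can be guaranteed on every chunk assignment. It is given by a small linear program and lies in $[q_b\ell,\,q_b\ell+2)$, where $q_1=1$ and $q_{b+1}=1-e^{-q_b}$. Thus, for large $\ell$, a second signal lengthens the uploads by a factor of $e/(e-1)$, and $b$ signals lengthen them by about $b/2$. The optimal protocol is linear. The converse also covers nonlinear protocols over finite fields, even if workers overhear all earlier waves. For the cyclic assignment with load $\delta\ge4\ell^2$, the optimal factor is $1+\Theta\big((\ell-1)/\min\{b,\log\delta\}\big)$.

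## I. Introduction

In distributed training, a dataset is divided into chunks $\mathcal D_1,\dots,\mathcal D_N$ that are placed on workers $W_1,\dots,W_m$. In each iteration, chunk $\mathcal D_i$ yields a gradient $g_i$ of length $d$, and the PS needs $S=\sum_{i=1}^N g_i$. The duration of an iteration depends on both the slow workers and the length of the uploads. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.

**Background:** Gradient coding (GC) [1] replicates chunks so that the PS can do without some workers. Ramamoorthy, Meng and Girimaji [2] showed how to use the partial work of slow workers as well. Each worker processes its chunks in a fixed order. Once every chunk has $\ell$ processed copies, the PS broadcasts an encode-and-transmit signal together with the vector $\psi$ of chunk counts. Each worker then sends $d/\ell$ symbols, which the PS combines using a fixed $\ell\times m$ matrix $\mathbf R$. The coefficients that a worker applies to $g_i$ depend on which other workers have processed $\mathcal D_i$. This is why all workers must share the final $\psi$.

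**Related Work:** Ye and Abbe [3] introduced the trade-off between replication and message length. Jahani-Nezhad and Maddah-Ali [4] found the optimal length of linear codes for every assignment. Their encoders know which workers compute each chunk, and their converse fixes all gradients but one. Adaptive GC [5] spreads an upload over several rounds, but each responding worker has finished all its chunks. Multi-message schemes [6] use partial work at the cost of additional full-length uploads. Recent work treats communication-efficient approximate recovery [7] and pipelining with stale gradients [8]. We know of no earlier study of the question posed below.

Two ideas are borrowed from other areas. One step of our converse adapts the telescoping of subset entropies used for priority encoding transmission [9] and symmetric multilevel diversity coding [10]. Section IV uses random sampling of the kind familiar from cover decomposition [11] and its online variants [12].

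**Motivation:** A single signal is a barrier. A worker that has finished its chunks cannot use an idle uplink, and a worker about to be preempted cannot hand in its work. The obvious remedy is to signal such workers early. For $\ell=1$ this is free, since later workers simply omit the chunks already sent. For $\ell>1$, an early worker must encode a chunk without knowing who will supply its other copies. Later workers know exactly what was sent, so one might hope that they can compensate at no cost. We show that they cannot, and we compute the loss.

**Main Contributions:** We give a protocol for $b$ waves that works on every assignment and ordering (Section II). As in [2], the PS decodes by a fixed linear combination.

We prove that no better guarantee is possible, for any $\ell$ and $b$ (Section III). Fixing all gradients but one only bounds the compression factor by $\ell$. Our converse instead follows the uncertainty about $S$ that is spread over many partly delivered chunks.

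Finally, we show that the loss stops growing after about $\log(\delta\ell)$ waves if each worker has at most $\delta$ chunks. The standard cyclic assignment with $\delta\ge 4\ell^2$ already suffers the largest possible loss, up to constants (Section IV).

## II. Gradient Coding in several waves

We make the following assumptions.

(i) Everyone knows the assignment $A$, which includes the order of the chunks within each worker. Each chunk is assigned at least $\ell$ times.

(ii) The PS sends $b$ signals. Signal $t$ addresses an arbitrary, possibly empty, set of workers that have not yet transmitted, called *wave $t$*. It announces their chunk counts $\psi^{(t)}$. These workers transmit once and stop.

(iii) A message in wave $t$ may depend on the gradients its sender has computed, on $\psi^{(1)},\dots,\psi^{(t)}$, and on all messages of earlier waves.

A worker that transmits after processing $\mathcal D_i$ is a *holder* of that chunk. The *deficit* of a chunk is $\ell$ minus its current number of holders. An execution is *complete* if all final deficits are at most zero. In every complete execution, $S$ must be determined by the messages. The decoder may depend on the entire execution.

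The gradients lie in $\mathbb F^d$. Either $\mathbb F=\mathbb R$ and the encoders are linear, or $\mathbb F$ is finite and the encoders are arbitrary. All results hold in both settings. A protocol has *rate* $\rho$ if every message has at most $\rho d$ symbols, with lengths determined by the announced counts. Let $c_b(A,\ell)$ be the supremum of $1/\rho$ over all $d$ and all protocols, and put
$$c_b(\ell)=\inf_A c_b(A,\ell).$$
This is the compression factor that can be guaranteed on every assignment. The protocol of [2] attains $c_1(\ell)=\ell$.

Our protocol is designed using the following *countdown process*. Start at $s_0=\ell$. At step $t\in[b]$, choose a width $w_t\in[s_{t-1}]$, possibly at random. Then draw $u_t$ uniformly from $\{0,\dots,w_t-1\}$ and set $s_t=s_{t-1}-u_t$. Define
$$\rho_b(\ell)=\min_{\text{policies}}\ \max_{t\in[b]}\ \mathbb E[1/w_t].\tag{1}$$
In the variables $x_t(s,w)=\Pr[s_{t-1}=s,\ w_t=w]\ge0$, this is the linear program that minimizes $\rho$ subject to
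$$\sum_{s,w}\frac{x_t(s,w)}{w}\le\rho,\qquad \sum_w x_1(s,w)=\mathbf 1_{\{s=\ell\}},\qquad \sum_w x_{t+1}(r,w)=\sum_{s,w:\ s-w<r\le s}\frac{x_t(s,w)}{w}.\tag{2}$$

Fix a rational optimal solution, and take $d$ such that all the numbers $d\,x_t(s,w)/w$ are integers. Before training, we give each coordinate $a\in[d]$ a sequence of *levels*, starting with $\sigma_0(a)=\ell$. For wave $t$, partition the coordinates with $\sigma_{t-1}(a)=s$ into ordered blocks, of which $d\,x_t(s,w)/w$ have width $w$. In such a block $(a_0,\dots,a_{w-1})$, set $\sigma_t(a_u)=s-u$. The equalities in (2) ensure that these partitions exist.

Let $\mathbf R$ be an $\ell\times m$ matrix with rows indexed from $0$, such that for each $k\le\ell$ every $k\times k$ submatrix of its first $k$ rows is invertible. The Gaussian matrix of [2] has this property almost surely. Over a finite field, use a Vandermonde matrix, grouping symbols into an extension field if necessary.

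The PS keeps an accumulator $\hat S$, initially zero. Each chunk has a *residual* $y_i$, initially $g_i$, which is the part of $g_i$ not yet delivered.

> **Algorithm 1: Encode-Wave**
>
> In wave $t$, do the following for each block $(a_0,\dots,a_{w-1})$ of that wave.
>
> 1. For each chunk $i$, let $J_i$ be its set of holders in this wave, and let $k_i=\min(|J_i|,w)$.
> 2. Solve $\sum_j\mathbf R_{u,j}z_{i,j}=y_i[a_u]$ for $0\le u<k_i$, where $z_{i,j}=0$ except for the first $k_i$ members $j$ of $J_i$.
> 3. Each $W_j$ in the wave sends the symbol $z_j=\sum_i z_{i,j}$.
> 4. For $0\le u<w$, the PS adds $\sum_j\mathbf R_{u,j}z_j$ to $\hat S[a_u]$, and $y_i[a_u]$ decreases by $\sum_j\mathbf R_{u,j}z_{i,j}$.

*Remark 1.* A holder of chunk $i$ computes $y_i$ from $g_i$ and the announced counts by replaying the earlier waves. The protocol therefore makes no use of overheard messages.

### A. Analysis of Algorithm 1

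**Claim 1.** Algorithm 1 has rate $\rho_b(\ell)$, and $\hat S=S$ in every complete execution.

*Proof.* A worker sends one symbol per block, so the rate follows from (2). Step 4 preserves the identity $\hat S+\sum_i y_i=S$. We show by induction that, after wave $t$,
$$y_i[a]=0\quad\text{whenever $\sigma_t(a)$ exceeds the deficit of chunk $i$.}\tag{3}$$
This is vacuous for $t=0$. Consider a block of old level $s$ and a chunk of old deficit $r$.

If $s>r$, the residual is zero on the whole block and stays zero. If $s\le r$, the condition $s-u>r-|J_i|$ implies $u<|J_i|$. Then $u<k_i$, and Steps 2 and 4 make $y_i[a_u]$ zero. This proves (3).

All levels are positive, so all residuals vanish in a complete execution. ∎

### B. Illustrative Example

Take $\ell=b=2$ and $d=3$, and let column $j$ of $\mathbf R$ be $(1,\alpha_j)^T$ with distinct $\alpha_j$. Wave 1 uses the blocks $(1,2)$ and $(3)$, which produces the levels $2,1,2$. Wave 2 uses the blocks $(1,3)$ and $(2)$. Every worker sends two symbols.

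A chunk with two holders in one wave is delivered entirely in that wave. Suppose instead that $g_i=(x,y,z)$ has the single holder $W_j$ in wave 1. This worker contributes $x$ and $z$ to its two symbols. The PS accumulates $(x,\alpha_jx,z)$, leaving the residual $(0,\,y-\alpha_jx,\,0)$. Whichever worker went first, the residual is confined to coordinate 2, so any one holder in wave 2 can deliver it. The compression factor is $3/2$.

## III. Optimality of the protocol

Over a finite field, let the $g_i$ be independent and uniform, and measure entropy in units of $d\log|\mathbb F|$. Over $\mathbb R$, every variable is a linear map of the gradients, and $H$ denotes its rank divided by $d$. In both cases $H$ is monotone and submodular, and a message has entropy at most $\rho$. For a set $T$ of chunks, write
$$H_T(Y\mid Z)=H\big(Y\mid Z,(g_i)_{i\notin T}\big).$$
We use four standard facts.

**(F1)** $H_T(Y\mid Z)$ is nondecreasing in $T$ and cannot increase under further conditioning. Also, $0\le H_T(S\mid Z)\le1$.

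**(F2)** Suppose $Z$ contains all messages of the earlier waves. Conditioning on a current message whose sender holds no chunk of $T$ leaves $H_T(S\mid Z)$ unchanged.

**(F3)** For $U\subseteq U^+$,
$$H_{U^+}(P\mid Z)-H_U(P\mid Z)\ \ge\ \big[H_{U^+}(S\mid Z)-H_U(S\mid Z)\big]-\big[H_{U^+}(S\mid Z,P)-H_U(S\mid Z,P)\big].$$
This is $I(Y;S)\le I(Y;P)+I(Y;S\mid P)$ for $Y=(g_i)_{i\in U^+\setminus U}$, conditioned on $Z$ and the gradients outside $U^+$.

**(F4)** (Han's inequality; see [13, Sec. 17.6].) For variables $P_1,\dots,P_\ell$, the average of $H(P_J\mid P_{J^c},Z)/k$ over the $k$-subsets $J\subseteq[\ell]$ is nondecreasing in $k$. This uses only submodularity.

Let $M$ be the messages sent so far, and let $T[s]$ be the set of chunks in $T$ with deficit at most $s$. The *profile* of $T$ is
$$f_T(s)=H_{T[s]}(S\mid M),\qquad 0\le s\le\ell.$$
The increments of the profile play the role of the level distribution in Algorithm 1. We first bound how one wave can change a profile.

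### A. The effect of one wave

**Claim 2.** Let $T$ be the disjoint union of sets $T^J$, $J\subseteq[\ell]$. Put $f=f_T$, and assume $f_{T^J}(s)\ge f(s)-\epsilon$ for all $J$ and $s\in[\ell]$. Suppose the next wave contains $\ell$ workers, numbered $1,\dots,\ell$, of which exactly those in $J$ hold each chunk of $T^J$. Let $f'$ be the profile of $T$ after these $\ell$ workers are included in the deficits and the messages.

Then there are numbers $\mu(s,r)\ge0$, for $0\le r<s\le\ell$, such that $\mu(s,0)\le f'(0)$ and
$$f'(r)\ge f(r)-\epsilon+\sum_{s>r}\mu(s,r)\qquad(r\in[\ell]).\tag{4}$$
Moreover, whenever $k(s)\in[s]$ and both $k(s)$ and $s-k(s)$ are nondecreasing,
$$\sum_{s=1}^{\ell}\frac{f(s)-f(s-1)-\mu(s,s-k(s))}{k(s)}\le\rho+\ell\epsilon.\tag{5}$$

*Proof.* Let $P=(P_1,\dots,P_\ell)$ be the new messages. Let $T(s,r)$ be the set of chunks of $T$ with old deficit at most $s$ and new deficit at most $r$. Define
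$$F(s,r)=H_{T(s,r)}(S\mid M,P),\qquad \mu(s,r)=F(s,r)-F(s-1,r).$$
By (F1), $\mu\ge0$ and $\mu(s,0)\le F(\ell,0)=f'(0)$. We have $f'(r)=F(r,r)+\sum_{s>r}\mu(s,r)$. Since $T(r,r)\supseteq T^{\emptyset}[r]$, facts (F1) and (F2) give $F(r,r)\ge f(r)-\epsilon$. This proves (4). Here and below, square brackets refer to old deficits.

For (5), put $B_s=T(s,s-k(s))$ and $B_0=\emptyset$, and let
$$e_J(B)=H_B(P_J\mid P_{J^c},M).$$
Fix $s$ and a set $J$ of size $k(s)$. Put $r=s-k(s)$, $U=T(s-1,r)$ and $U^+=U\cup T^J[s]$. As $s-k(s)$ is nondecreasing,
$$B_{s-1}\subseteq U\subseteq U^+\subseteq B_s.$$
With $Z=(M,P_{J^c})$, facts (F1) and (F2) give
$$H_{U^+}(S\mid Z)\ge f_{T^J}(s)\ge f(s)-\epsilon,\qquad H_U(S\mid Z)\le f(s-1),$$
$$H_{U^+}(S\mid M,P)-H_U(S\mid M,P)\le\mu(s,r).$$
Applying (F3) to $P_J$, and then (F1), yields
$$e_J(B_s)-e_J(B_{s-1})\ge f(s)-f(s-1)-\mu(s,r)-\epsilon.$$

Let $\bar e_k$ be the average of $e_J/k$ over $|J|=k$. The left side of (5) is thus at most
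$$\ell\epsilon+\sum_{s=1}^\ell\big[\bar e_{k(s)}(B_s)-\bar e_{k(s)}(B_{s-1})\big].$$
For $s\ge2$, (F4) gives $\bar e_{k(s)}(B_{s-1})\ge\bar e_{k(s-1)}(B_{s-1})$. The sum is therefore at most $\bar e_{k(\ell)}(B_\ell)\le\rho$. ∎

We next combine these inequalities so that they match the countdown process. Call $\varphi:[\ell]\to[0,\infty)$ *admissible* if it is nonincreasing and convex. Put $D(r)=\varphi(r)-\varphi(r+1)$ for $r<\ell$, and $D(\ell)=\varphi(\ell)$. For a profile with $f(0)=0$, define
$$\langle\varphi,f\rangle=\sum_{s=1}^\ell\varphi(s)\big(f(s)-f(s-1)\big)=\sum_{r=1}^\ell D(r)f(r).$$
This is nondecreasing in $f$. For $\lambda\ge0$, define
$$(\mathcal T_\lambda\varphi)(s)=\min_{w\in[s]}\frac1w\Big(\lambda+\sum_{u=0}^{w-1}\varphi(s-u)\Big).\tag{6}$$

**Claim 3.** If $\varphi$ is admissible, so is $V=\mathcal T_\lambda\varphi$. In the setting of Claim 2, if $f(0)=f'(0)=0$, then
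$$\lambda\rho+\langle\varphi,f'\rangle\ \ge\ \langle V,f\rangle-\big(\lambda\ell+\varphi(1)\big)\epsilon.\tag{7}$$

*Proof.* For $0\le k<s$, let
$$\theta_s(k)=\sum_{u=0}^{k-1}\big(\varphi(s-k)-\varphi(s-u)\big)=\sum_{j=1}^k jD(s-j).$$
This is nondecreasing in $k$. In $(\mathcal T_\alpha\varphi)(s)$, width $k+1$ is strictly better than width $k$ exactly when $\alpha>\theta_s(k)$. Hence, for $\alpha>0$, an optimal width is
$$k_\alpha(s)=\big|\{k:\ 0\le k<s,\ \theta_s(k)<\alpha\}\big|.$$
Convexity gives $\theta_{s+1}(k)\le\theta_s(k)$, and $D\ge0$ gives $\theta_{s+1}(k+1)\ge\theta_s(k)$. It follows that
$$k_\alpha(s)\le k_\alpha(s+1)\le k_\alpha(s)+1,\tag{8}$$
so (5) applies to $k_\alpha$.

The function $\alpha\mapsto(\mathcal T_\alpha\varphi)(s)$ starts at $\varphi(s)$ and is continuous and piecewise linear, with slope $1/k_\alpha(s)$. For $1\le k<s$, the set of $\alpha$ with $k_\alpha(s)=k$ has length $kD(s-k)$. Thus
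$$\int_0^\lambda\frac{d\alpha}{k_\alpha(s)}=V(s)-\varphi(s),\qquad \int_0^\lambda\frac{\mathbf 1_{\{k_\alpha(s)=k\}}}{k}\,d\alpha\le D(s-k).$$
Integrating (5) and using $\mu(s,0)=0$, we get
$$\lambda(\rho+\ell\epsilon)\ge\langle V,f\rangle-\langle\varphi,f\rangle-\sum_{1\le r<s\le\ell}D(r)\mu(s,r).$$
Adding the inequalities (4) with weights $D(r)$ cancels the $\mu$ terms and gives (7).

It remains to show that $V$ is admissible, for which we may assume $\lambda>0$. By (6), $V$ is nonnegative and nonincreasing. For convexity, fix $1<s<\ell$ and put $w^\pm=k_\lambda(s\pm1)$. By (8), there are two cases.

*Case 1: $w^+\le w^-+1$.* Both widths are allowed at $s$. Using $w^-$ shows that $V(s-1)-V(s)$ is at least the mean of $D$ on $\{s-w^-,\dots,s-1\}$. Using $w^+$ shows that $V(s)-V(s+1)$ is at most the mean of $D$ on $\{s+1-w^+,\dots,s\}$. The second mean is no larger than the first, because $D$ is nonincreasing on $[\ell-1]$.

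*Case 2: $w^\pm=w\pm1$, where $w=k_\lambda(s)\ge2$.* Put $E=V(s)-\varphi(s)$. Then (6) gives
$$V(s-1)-V(s)=\frac{E}{w-1},\qquad V(s)-V(s+1)=\frac{E+D(s)}{w+1}.$$
Since $\varphi(s-u)-\varphi(s)\ge uD(s)$, we have $2E\ge(w-1)D(s)$. So the first difference is again at least the second. ∎

### B. The optimal compression factor

**Theorem 1.** For all $\ell,b\ge1$, we have $c_b(\ell)=1/\rho_b(\ell)$.

*Proof.* Claim 1 gives $c_b(\ell)\ge1/\rho_b(\ell)$.

For a probability vector $(\lambda_1,\dots,\lambda_b)$, set $V_b=0$ and $V_{t-1}=\mathcal T_{\lambda_t}V_t$. By backward induction, $V_0(\ell)$ is the minimum of $\sum_t\lambda_t\mathbb E[1/w_t]$ over countdown policies. The minimax theorem gives
$$\rho_b(\ell)=\max_\lambda V_0(\ell).\tag{9}$$
Fix a maximizing $\lambda$. Each $V_t$ is admissible by Claim 3, and $V_t(1)\le1$.

*The assignment.* Fix $\epsilon>0$ and put $L=\lceil\ell/\epsilon\rceil$. Let the chunks be the leaves of a complete $2^\ell$-ary tree of height $bL$, and identify each node with its set of leaves. For each nonempty set of chunks, include $(b+1)\ell$ workers assigned exactly that set, in any order. This assignment does not depend on $d$. Consider any protocol of rate $\rho$ for it.

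*Completion.* We will choose $\ell$ *main* workers in each wave. Deficits and profiles refer only to these workers. Let $C_t$ be the set of chunks with at least $\ell$ main holders after wave $t$.

The execution up to wave $t$ can be completed by adding to wave $b$ another $\ell$ workers that hold exactly the chunks outside $C_t$, if there are any. For $t<b$, this is a possible continuation that does not affect the first $t$ waves. For $t=b$, we actually include these workers, and the main workers encode accordingly. By decodability and (F2), $S$ is determined by the main messages and the gradients outside $C_t$. Hence every profile satisfies $f_T(0)=0$ at every stage.

*The waves.* We choose the main workers so that, after wave $t$, every node $Q$ of height $tL$ satisfies
$$\langle V_t,f_Q\rangle\ge V_0(\ell)-(\lambda_1+\dots+\lambda_t)\rho-t(\ell+1)\epsilon.\tag{10}$$
Initially a leaf has profile $f(s)=\mathbf 1_{\{s=\ell\}}$, so (10) holds for $t=0$.

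Suppose (10) holds after wave $t-1$. Start at a node $Q$ of height $tL$, and move to a child whenever this lowers $\sum_{s=1}^\ell f(s)$ by more than $\epsilon$. The sum lies in $[0,\ell]$, so we stop after fewer than $L$ moves, at a node $T$. Profiles are monotone under inclusion, so the profile of every child of $T$ is within $\epsilon$ of $f_T$ at each $s$. Also, $T$ contains a node of height $(t-1)L$, so $\langle V_{t-1},f_T\rangle$ obeys the bound (10) for $t-1$.

Label the children of $T$ as $T^J$, $J\subseteq[\ell]$. Do this below every $Q$ of height $tL$; the selected nodes are disjoint. Let main worker $j$ of wave $t$ be an unused worker that has processed the union of all selected sets $T^J$ with $j\in J$. Then (7) applies to each selected $T$, and $T\subseteq Q$ gives (10).

For $t=b$, the left side of (10) is zero. Thus $\rho\ge\rho_b(\ell)-b(\ell+1)\epsilon$, and $\epsilon$ was arbitrary. ∎

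The next claim evaluates this optimum.

**Claim 4.** Let $q_1=1$ and $q_{b+1}=1-e^{-q_b}$. Then $bq_b\to2$, and for all $\ell,b\ge1$,
$$q_b\ell\le c_b(\ell)\le q_b(\ell+b-1)<q_b\ell+2,\tag{11}$$
$$1+\frac{\ell-1}{2b}\le c_b(\ell)\le1+\frac{2(\ell-1)}{b}.\tag{12}$$
Moreover, $c_b(2)=1+1/b$.

*Proof.* For $z>0$, the number $\frac1{1-e^{-z}}-\frac1z$ is the mean of the density proportional to $e^{zx}$ on $[0,1]$. It lies in $[\frac12,1]$ and tends to $\frac12$ as $z\to0$. Taking $z=q_b$ gives $1/b\le q_b\le2/(b+1)$ and $bq_b\to2$. This proves the last inequality in (11).

For the others, note from (6) that, for admissible $\varphi$,
$$y\le(\mathcal T_\lambda\varphi)(s)\iff\sum_{r=1}^s\big(y-\varphi(r)\big)_+\le\lambda.\tag{13}$$
For $a'\ge a\ge0$, define
$$\Lambda(a',a)=\int_0^1(a'-a/x)_+\,dx=a'-a-a\ln(a'/a),$$
with $\Lambda(a',0)=a'$. It increases strictly from $0$ to $\infty$ as $a'$ increases from $a$. Minimizing over $a$ shows that, for $q>0$,
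$$\Lambda(a',a)+qa\ge(1-e^{-q})a',\quad\text{with equality at }a=e^{-q}a'.\tag{14}$$

*Lower bound in (11).* Given $\lambda$, set $a_b=0$ and define $a_{t-1}$ by $\Lambda(a_{t-1},a_t)=\lambda_t$. We claim that $V_t(s)\le a_t/s$. If this holds for $t$, then (13) with $y=V_{t-1}(s)$ gives
$$\lambda_t\ge\sum_{r=1}^s(y-a_t/r)_+\ge\int_0^1(sy-a_t/x)_+\,dx,$$
so $sy\le a_{t-1}$. Next, starting from $a_{b-1}=\lambda_b$, (14) gives $\sum_{j>t}\lambda_j\ge q_{b-t}a_t$ by backward induction. Hence $V_0(\ell)\le1/(q_b\ell)$ for every $\lambda$, and (9) applies.

*Upper bound in (11).* Choose $a_0=1/q_b$, $a_t=e^{-q_{b-t}}a_{t-1}$ for $0<t<b$, and $a_b=0$. By the equality case of (14), the numbers $\lambda_t=\Lambda(a_{t-1},a_t)$ sum to one. We claim that $V_t(s)\ge a_t/(s+b-1-t)$ for $t<b$. This is an equality for $t=b-1$. For the inductive step, put $h=b-1-t$ and $y=a_{t-1}/(s+h+1)$. Then
$$\sum_{r=1}^s\Big(y-\frac{a_t}{r+h}\Big)_+\le\int_0^{s+h+1}(y-a_t/x)_+\,dx=\lambda_t,$$
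and (13) gives $V_{t-1}(s)\ge y$. Thus $\rho_b(\ell)\ge1/\big(q_b(\ell+b-1)\big)$.

*Proof of (12).* Every policy satisfies $\sum_t\mathbb E[(w_t-1)/2]\le\ell-1$. So some $t$ has $\mathbb E[w_t]\le1+2(\ell-1)/b$, and Jensen's inequality gives the upper bound. If $\ell-1\ge2b$, the lower bound follows from $c_b(\ell)\ge\ell/b$. Otherwise, use width 2 at a uniformly random set of $\min(b,\ell-1)$ steps and width 1 elsewhere. This has rate $1-\min(b,\ell-1)/(2b)$, which suffices.

*The case $\ell=2$.* Put $p_t=\Pr[w_t=2]$. Step $t$ costs $1-p_t/2$, and the constraints are $0\le p_t\le1-\frac12\sum_{j<t}p_j$. The largest feasible value of $\min_tp_t$ is $2/(b+1)$, so $\rho_b(2)=b/(b+1)$. ∎

*Remark 2.* By (12), $c_b(\ell)\to1$ as $b\to\infty$. If workers may transmit one at a time, then no fixed number of processed copies guarantees any compression on all assignments.

## IV. Assignments with bounded load

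The assignment in the proof of Theorem 1 is very large. We now bound the number of chunks per worker by $\delta$. Our main example is the cyclic assignment of [1], which is also used for exact GC in [2]. Here $N=m$, and $W_j$ processes chunks $j,j+1,\dots,j+\delta-1$ (mod $m$) in that order.

**Theorem 2.** Let $\ell\ge2$ and $b\ge1$.

(a) Every assignment with load at most $\delta$ satisfies
$$c_b(A,\ell)\ge\frac{\ell-1}{1+\ln(\delta\ell)}.$$

(b) The cyclic assignment with $m\ge\delta\ge4\ell^2$ satisfies, with absolute implied constants,
$$c_b(A,\ell)=1+\Theta\Big(\frac{\ell-1}{\min\{b,\log\delta\}}\Big).$$

*Proof of (a).* Order the transmitting workers by wave and then by index. For one coordinate, suppose that some workers are *marked*. A marked worker stays silent unless it is the $\ell$-th holder of a chunk whose earlier holders are all marked. Every non-silent worker sends the sum of that coordinate over those of its chunks that have no earlier non-silent holder. In a complete execution, each chunk is counted exactly once.

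Let the marks be determined by a finite random seed and the announced counts, and allocate coordinates to seeds in proportion to their probabilities. As $d$ grows, the rate approaches the largest probability, over executions and workers, of not being silent.

Put $p=\ln(\delta\ell)/(\ell-1)$. If $p\ge1$, the claim is trivial. Otherwise, mark workers independently with probability $1-p$. A worker is then non-silent with probability at most $p+\delta(1-p)^{\ell-1}\le p+1/\ell$. ∎

*Proof of the lower bound in (b).* By (12), it suffices to show $c_b(A,\ell)-1=\Omega(\ell/\log\delta)$. Part (a) gives this when $\ell-1\ge2(1+\ln(\delta\ell))$. So assume $\ell=O(\log\delta)$.

A worker that has processed $k$ chunks holds an arc of length $k$. Put it in class $\lfloor(\log_2k)/\ell\rfloor$. There are $G=O((\log\delta)/\ell)$ classes. Choose one class uniformly, and mark its workers independently with probability $1/16$.

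Fix a worker, and condition on its class being chosen. Arc lengths in this class lie in $[z,2^\ell z)$ for some integer $z$. Cut the worker's arc into at most $2^\ell$ segments of length at most $z$. An earlier arc of the class can meet a segment only in an initial part, a final part, or both. We count the whole segment as an initial part.

The initial parts are nested, and so are the final parts. Consider a chunk of the segment with exactly $\ell-1$ earlier holders, all in the class. Its set of earlier holders is determined by the number of initial parts that contain it, so each segment yields at most $\ell$ such sets.

The probability that some such set is entirely marked is at most $\ell2^\ell16^{-(\ell-1)}\le1/2$. This event is independent of the worker's own mark. The worker is therefore silent with probability at least $1/(32G)$, which gives $c_b(A,\ell)\ge1+1/(32G)$. ∎

*Proof of the upper bound in (b).* Let $n=\min\{b,\lfloor\log_2(\delta/(2\ell))\rfloor\}$, so that $n=\Theta(\min\{b,\log\delta\})$. We show that any protocol of rate $\rho$ satisfies
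$$\tau(1-\tau\rho)\le2(\ell-1)/n\qquad\text{for every }\tau\in[\ell].\tag{15}$$

*The workers.* Divide the first $2\ell\cdot2^n\le\delta$ indices into $2^n$ consecutive cells of length $2\ell$. Call the $\ell$-th chunk of each cell a *leaf*, and build a complete binary tree on the leaves in their natural order.

Each internal node has a *team* of $\tau$ workers. If $x$ is the first leaf of its right child, the team is $W_{x-\tau+1},\dots,W_x$. These workers process chunks up to the end of the last cell of that child. Teams are disjoint, and the leaves held by a team are exactly those of the right child. Wave $h\in[n]$ will contain either all teams of height $h$ or none of them.

*Completion.* Let $C$ be the set of leaves that end with at least $\ell$ team holders. Call a worker *spare* if its index is not in the first half of a cell. All spare workers join wave $n$, after processing as many chunks as possible without processing one in $C$.

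To see that this completes the execution, consider a chunk $y\notin C$ and the $2\ell$ cyclically consecutive indices ending at $y$. At least $\ell$ of them belong to spare workers. If none of these indices is in $C$, those workers hold $y$. Otherwise let $x$ be the last one in $C$. If $y$ is at most $\ell$ steps after $x$, every team holder of $x$ holds $y$. If not, $W_{x+1},\dots,W_{x+\ell}$ hold $y$.

By (F2), $S$ is therefore determined by the team messages and the gradients outside $C$. From now on we count only team holders and team messages.

*The potential.* Let $T\langle k\rangle$ be the set of leaves of a node $T$ with at least $k$ holders. If $T$ has height $h$, define
$$\Psi(T)=\sum_{k\ge1}H_{T\langle k\rangle}(S\mid\text{messages}),$$
evaluated just after wave $h$. Leaves have potential zero. At the root, the terms with $k\ge\ell$ vanish, so its potential is at most $\ell-1$.

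Let $T$ have height $h$, left child $T_0$ and right child $T_1$. Let $M$ be the messages before wave $h$. Using holder counts before that wave, put $\eta_B(k)=H_{B\langle k\rangle}(S\mid M)$. The first leaf of $T_1$ has no holder yet, so $\eta_{T_1}(k)=1$ for $k\le0$.

If wave $h$ contains no teams, then $T$ has potential $\Psi^0(T)=\sum_{k\ge1}\eta_T(k)$. Otherwise, let $P$ be the messages of the team of $T$. The other teams can be ignored by (F2), so the potential is
$$\Psi^1(T)=\sum_{k\ge1}H_{U_k}(S\mid M,P),\qquad U_k=T_0\langle k\rangle\cup T_1\langle k-\tau\rangle.$$
Put $e(k)=H_{T\langle k\rangle}(P\mid M)\le\tau\rho$, and note that $T\langle k\rangle\subseteq U_k\subseteq T\langle k-\tau\rangle$. Applying (F3) to the first inclusion, and then (F1) and (F2), gives
$$H_{U_k}(S\mid M,P)\ge\eta_{T_0}(k)+\eta_{T_1}(k-\tau)-\eta_T(k)-\big[e(k-\tau)-e(k)\big].$$
Summing over $k\ge1$, we obtain
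$$\Psi^0(T)+\Psi^1(T)\ge\Psi(T_0)+\Psi(T_1)+\tau-\tau^2\rho.$$
So for one of the two choices of wave $h$, the average potential at height $h$ exceeds that at height $h-1$ by at least $\tau(1-\tau\rho)/2$. Making this choice at every height proves (15).

Finally, put $c=1/\rho$. We have $c\le\ell$: in a one-wave execution where every worker processes $\ell$ chunks, $g_1$ is determined by $\ell$ messages and the other gradients. If $c\le2$, then (15) with $\tau=1$ gives $c\le1+4(\ell-1)/n$. If $c>2$, then $\tau=\lfloor c/2\rfloor$ gives $c\le16(\ell-1)/n$. ∎

## V. Comparisons

The one-signal protocol of [2] can be run separately in each wave. Every chunk has at least $\lceil\ell/b\rceil$ holders in some wave, and it can be sent in the first such wave. This gives the compression factor $\lceil\ell/b\rceil$. The table compares it with the optimum for $b=2$, obtained by solving (2).

| $\ell$ | 2 | 3 | 4 | 8 | $\ell\to\infty$ |
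|---|---|---|---|---|---|
| One wave [2] | 2 | 3 | 4 | 8 | $\ell$ |
| Two waves, coded separately | 1 | 2 | 2 | 4 | $\sim\ell/2$ |
| Two waves, Algorithm 1 (optimal) | $3/2$ | $13/6$ | $17/6$ | $\approx5.35$ | $\sim(1-1/e)\ell$ |

For three and four waves, $q_3\approx0.469$ and $q_4\approx0.374$, against $1/3$ and $1/4$ for separate coding. When $\ell\gg b\gg1$, coding across waves halves the upload of separate coding, and Theorem 1 shows that no further gain can be guaranteed.

## VI. Limitations of our work

The results concern exact recovery, worst-case waves, and one transmission per worker under a common length limit. Random arrivals, or waves selected by the PS, may permit better compression. For the cyclic assignment we determine only the order of the optimum, and only when $\delta\ge4\ell^2$. We have no matching converse for the expander-based assignments used in [2]. We have not analyzed the numerical conditioning of Algorithm 1 or tested it on a cluster.

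## VII. Conclusions

The single encode-and-transmit signal is essential to the $\ell$-fold compression of gradient coding with partial stragglers. With $b$ signals, the best factor that can be guaranteed on all assignments is exactly $1/\rho_b(\ell)$, which is within two of $q_b\ell$. A linear protocol with a fixed decoder attains it. On the cyclic assignment, the loss grows with the number of signals until that number reaches the order of the logarithm of the load.

## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *ICML*, 2017.

[2] A. Ramamoorthy, R. Meng, and V. S. Girimaji, "Leveraging partial stragglers within gradient coding," arXiv:2405.19509, 2024.

[3] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *ICML*, 2018.

[4] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," *IEEE J. Select. Areas Info. Th.*, vol. 2, no. 3, 2021.

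[5] H. Cao, Q. Yan, X. Tang, and G. Han, "Adaptive gradient coding," *IEEE/ACM Trans. on Networking*, vol. 30, no. 2, 2022.

[6] E. Ozfatura, S. Ulukus, and D. Gündüz, "Straggler-aware distributed learning: Communication computation latency trade-off," arXiv:2004.04948, 2020.

[7] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514, 2026.

[8] X. Su and J. Li, "Pipelined gradient coding," arXiv:2607.20739, 2026.

[9] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. on Info. Th.*, vol. 42, no. 6, 1996.

[10] J. R. Roche, R. W. Yeung, and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. on Info. Th.*, vol. 43, no. 3, 1997.

[11] B. Bollobás, D. Pritchard, T. Rothvoß, and A. Scott, "Cover-decomposition and polychromatic numbers," *SIAM J. Discrete Math.*, vol. 27, no. 1, 2013.

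[12] A. Pananjady, V. K. Bagaria, and R. Vaze, "The online disjoint set cover problem and its applications," in *IEEE INFOCOM*, 2015.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
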